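# An Elementary Analysis of Single-Layer Attention for Sparse-Token Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

How much probability is needed to compute the error of a trained attention classifier exactly? Barnfield, Cui and Lu determined the limiting test error and training loss of a one-layer softmax classifier on a sparse-token task, when sample size and dimension diverge at the same rate. Their proof is a leave-one-out analysis built on estimates of El Karoui. We give a short, self-contained proof. Gradient descent nearly solves the readout problem after a dimension-free number of products with the Gaussian part of the data. Gaussian conditioning then gives two norm inequalities for its output, and convexity turns these into matching bounds on the optimal risk. The argument needs only a Lipschitz loss derivative, and it proves the existence, uniqueness and convergence statements that the original proof assumes.

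## Introduction

Attention lets a classifier decide, separately for each input, which tokens to use. Barnfield, Cui and Lu [2] quantify this advantage in a model where positive examples carry a weak signal on a few random tokens. They train the query vector by two gradient steps and then fit the readout by convex risk minimization on fresh data. Their main result gives the limiting test error and training loss in terms of two scalar equations and a three-dimensional minimization. It is Theorem 2 of [2], stated in full in its Appendix D. We use the numbering of the September 2025 arXiv version.

Most of the original proof compares the minimizer with its leave-one-out versions. It truncates the loss, imports perturbation estimates from [9], proves concentration of the optimal value and of the trace of the inverse Hessian, and ends with a covering argument. Unique solvability of the scalar equations is taken as given, and convergence of the finite-dimensional order parameters to their solution is a hypothesis [2, Assumption 3].

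Our **main contributions** are the following.

- We prove the theorem from one Gaussian conditioning identity (Lemma 2) and one convexity inequality (Lemma 3), both proved here. The proof has no leave-one-out estimate, inverse Hessian, Gaussian comparison theorem or state evolution.
- We remove the extra hypotheses on the scalar equations, and replace four continuous derivatives of the loss by one Lipschitz derivative.
- We also derive the limits of the trained query vector [2, Theorem 1], on which the main theorem depends. No result of [2] is used without proof.

### Related works

**Exact asymptotics of convex estimators —** Besides leave-one-out, there are two standard methods. The convex Gaussian min-max theorem [17], applied to mixture classification in [13], is the natural alternative here. That route dualizes the loss, restricts to compact sets, invokes Gordon's inequality [11], and reduces an auxiliary min-max problem to scalars. We need none of these steps. Recent extensions include [10] and the work of Bosch discussed there, which also treats gradient trajectories.

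The second method follows a message passing algorithm to the minimizer [4, 8]. We borrow its idea of studying a minimizer through an algorithm. However, we never compute the law of the iterates, so there is no recursion whose convergence must be proved.

**Gaussian conditioning —** Revealing a Gaussian matrix one product at a time is the technique of Bolthausen [6] and of Bayati and Montanari [3]. Our Lemma 2 is a version of it, close to Lu's Householder Dice [12].

**Convex programs in Hilbert space —** The limiting program in Appendix C.3 is that of Bellec and Koriyama [5, Lemma 2.3] with a ridge term added. Following [14], they use it to solve the scalar equations. Its constraint also corresponds to Montanari and Zhou's Wasserstein bound for projections of a Gaussian sample [15]. Celentano, Cheng, Pananjady and Verchand [7] combine conditioning and a Hilbert-space program with a sequential form of Gordon's inequality.

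To our knowledge, the new step is the observation that a gradient descent iterate nearly satisfies the primal and dual conditions of this program, with two different Gaussian vectors, and that this alone identifies the limit.

## 1 Problem setup

### 1.1 Sparse token data

A vector or matrix is called *standard Gaussian* if its entries are independent $\mathcal N(0,1)$ variables. A sample consists of a label $y\in\{-1,1\}$, with $\mathbb P(y=1)=\pi\in(0,1)$, and a matrix
$$X=\theta v\xi^\top+Z\in\mathbb R^{L\times d}.$$
Here $\theta>0$, $\xi$ is a unit vector, and $Z$ is standard Gaussian and independent of $(y,v)$. If $y=-1$, then $v=0$. If $y=1$, then $v$ follows an arbitrary fixed law on the vectors of $\{0,1\}^L$ with $R$ ones. Samples are independent.

### 1.2 The attention classifier and its loss

For $\beta\ge0$, the classifier is $\operatorname{sign}(\langle f_q(X),w\rangle+b)$, where $f_q(X)=X^\top\operatorname{softmax}(\beta Xq)$. For $\lambda>0$, its risk on a dataset $\mathcal D$ is
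$$\hat{\mathcal R}_{\mathcal D}(q,w,b)=\frac1{|\mathcal D|}\sum_{(X,y)\in\mathcal D}\ell\big(\langle f_q(X),w\rangle+b,\,y\big)+\frac\lambda2\|w\|^2 .$$

**Assumption 1 (Loss).** We have $\ell(t,y)=\tilde\ell(yt)$, where $\tilde\ell\ge0$ is convex, $\tilde\ell'$ is $K$-Lipschitz, and $C:=-\tilde\ell'(0)\ne0$.

This covers the losses allowed in [2], apart from the degenerate case $C=0$. In that case the fitted readout is $0$, the training loss is $\tilde\ell(0)$, and the test error formula of [2] has a zero denominator.

Primes on $\ell$ refer to its first argument. Assumption 1 implies that
$$\ell(t,1)+\ell(t,-1)\to\infty\ \text{ as }|t|\to\infty,\qquad \ell(\cdot,1)\text{ and }\ell(\cdot,-1)\text{ have no common minimizer.}\tag{1}$$
Indeed, the sum is at least $|Ct|$. Also, if both $t$ and $-t$ minimized $\tilde\ell$, then so would $0$.

## 2 Exact asymptotics of the learning

**Assumption 2 (Proportional limit).** As $d\to\infty$, the sample sizes satisfy $n_0/d\to\alpha_0$ and $n_1/d\to\alpha_1$, with $\alpha_0,\alpha_1\in(0,\infty)$. All other parameters are fixed.

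Both assumptions hold throughout. Limits of random quantities are in probability.

### 2.1 Training procedure

Let $\mathcal D_0,\mathcal D_1$ be independent datasets of sizes $n_0,n_1$. Write $\bar x_i=X_i^\top1_L/L$ and $\Pi=I-1_L1_L^\top/L$. The procedure of [2] starts from $q=w=b=0$.

1. **First gradient step.** A step on $\mathcal D_0$ leaves $q=0$ and gives
$$w^{(1)}=\frac{\eta_wC}{n_0}\sum_{i\le n_0}y_i\bar x_i,\qquad b^{(1)}=\frac{\eta_bC}{n_0}\sum_{i\le n_0}y_i .$$
2. **Second gradient step on $q$.** With $h_i=\ell'(\langle\bar x_i,w^{(1)}\rangle+b^{(1)},y_i)$, this gives
$$q^{(2)}=-\frac{\eta_q\beta}{n_0L}\sum_{i\le n_0}h_iX_i^\top\Pi X_iw^{(1)} .$$
3. **Fitting the readout.** Let $(\hat w,\hat b)$ be any minimizer of $\hat{\mathcal R}_{\mathcal D_1}(q^{(2)},\cdot,\cdot)$. By (1), one exists whenever both labels occur in $\mathcal D_1$, which has probability tending to one.

The minimum in the last step is $\mathcal E_{\sf train}$. The probability, given the training data, that the resulting classifier mislabels a new sample is $\mathcal E_{\sf test}$.

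### 2.2 Characterization of the query weights

Let $z\sim\mathcal N(0,1)$ be independent of $y$, and set
$$\rho=\theta^2R\Big(1-\frac RL\Big),\qquad \gamma_2=\frac{\eta_wC\pi\theta R}{L},\qquad \gamma_1=\Big(\gamma_2^2+\frac{\eta_w^2C^2}{\alpha_0L}\Big)^{1/2},$$
$$h=\ell'\Big(\eta_bC(2\pi-1)+\frac{\theta R\gamma_2}{L}\mathbf 1_{y=1}+\frac{\eta_wC}{\alpha_0L}\,y+\frac{\gamma_1}{\sqrt L}\,z,\ y\Big),\tag{2}$$
$$E_1=\mathbb E h,\qquad E_2=\mathbb E[h\mathbf 1_{y=1}],\qquad E_3=\mathbb E h^2,\qquad E_4=\mathbb E[h^2\mathbf 1_{y=1}].$$

**Theorem 1 (Query weights).** *We have $b^{(1)}\to\eta_bC(2\pi-1)$, $\|w^{(1)}\|\to\gamma_1$ and $\langle w^{(1)},\xi\rangle\to\gamma_2$. Moreover, $\langle q^{(2)},\xi\rangle\to q_\parallel$ and $\|q^{(2)}\|^2\to q_\parallel^2+q_\perp^2$, where*
$$q_\parallel=-\frac{\eta_q\beta\gamma_2}{L}\big[(L-1)E_1+\rho E_2\big],$$
$$q_\perp^2=\frac{\eta_q^2\beta^2}{L^2}\Big[(L-1)^2E_1^2(\gamma_1^2-\gamma_2^2)+\frac{(L-1)\gamma_1^2E_3+\rho\gamma_2^2E_4}{\alpha_0}\Big].$$

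The proof is in Appendix B. As functions of $E_1,\dots,E_4$, these are the formulas of [2, Theorem 1]. Our calculation corrects the constants in [2, Appendix C], where $E_2,E_4$ are conditional expectations and the Gaussian argument in (2) has a different mean and variance. This does not affect the form of Theorem 2.

### 2.3 Characterization of the test error and training loss

Put $\bar q=q^{(2)}/\|q^{(2)}\|$, or take any unit vector $\bar q\perp\xi$ if $q^{(2)}=0$. The effective inverse temperature and the alignment converge:
$$\kappa_d:=\big(\beta\|q^{(2)}\|,\ \langle\bar q,\xi\rangle\big)\to\kappa=(\tau,\gamma),\qquad|\gamma|<1.\tag{3}$$
Indeed, if $(L-1)\beta\eta_q\eta_w=0$, then $q^{(2)}=0$ and $\kappa_d=0$. Otherwise $\gamma_1>0$, so $E_3>0$ and $q_\perp^2>0$, and Theorem 1 gives (3).

Let $\omega=(y,v,g,z_0)$, where $(g,z_0)\in\mathbb R^L\times\mathbb R$ is standard Gaussian and independent of $(y,v)$. Define the following functions of $(\kappa,\omega)$:
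$$s=\operatorname{softmax}\big(\tau(g+\gamma\theta v)\big),\quad c=\|s\|,\quad a=\Big(\langle g+\gamma\theta v,s\rangle,\ \sqrt{1-\gamma^2}\,\theta\langle v,s\rangle+cz_0\Big).\tag{4}$$
They are continuous in $\kappa$, with $0<c\le1$ and $\|a\|\le\|g\|+|z_0|+2\theta$.

Choose an orthonormal basis of $\mathbb R^d$, depending only on $\mathcal D_0$, whose first vector is $\bar q$ and in which $\xi$ has the form $(\xi_1,\xi_2,0,\dots,0)$ with $\xi_2\ge0$. The next lemma and the ensuing split of the minimization are due to [2]. The lemma is proved in Appendix A.

**Lemma 1 (Features).** *In this basis, the features of $\mathcal D_1$ are $f_{q^{(2)}}(X_i)=(a_i,\,c_iW_{i\cdot})$, where $(a_i,c_i)$ is given by (4) at $(\kappa_d,\omega_i)$. Given $\mathcal D_0$, the $\omega_i$ are independent copies of $\omega$, and $W\in\mathbb R^{n_1\times(d-2)}$ is standard Gaussian and independent of them.*

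Write $w=(m,x)\in\mathbb R^2\times\mathbb R^{d-2}$. Then $\mathcal E_{\sf train}=\min_{m,b}\{\phi_d(m,b)+\frac\lambda2\|m\|^2\}$, where
$$\phi_d(m,b)=\min_x\ \frac1{n_1}\sum_{i\le n_1}\ell\big(\langle a_i,m\rangle+b+c_i(Wx)_i,\ y_i\big)+\frac\lambda2\|x\|^2.\tag{5}$$

To describe the limit, let $z\sim\mathcal N(0,1)$ be independent of $\omega$. For $\nu,\chi>0$, set
$$\epsilon=\langle a,m\rangle+b,\qquad z^*=\operatorname*{arg\,min}_t\Big\{c^2\chi\,\ell(t+\epsilon,y)+\tfrac12(t-c\nu z)^2\Big\},$$
and consider the equations
$$\nu^2=\frac1{\lambda\chi}\,\mathbb E\Big[\frac{z^*(z^*-c\nu z)}{c^2}\Big],\qquad \frac1{\alpha_1\chi}=\lambda+\mathbb E\Big[\frac{c^2\ell''(z^*+\epsilon,y)}{1+c^2\chi\,\ell''(z^*+\epsilon,y)}\Big].\tag{6}$$
The second derivative here exists almost surely; see Appendix C.3.

**Theorem 2 (Test error and training loss).**

*(i) For each $(m,b)\in\mathbb R^3$, the system (6) has exactly one solution $(\nu,\chi)\in(0,\infty)^2$. Using it, define $\phi(m,b)=\mathbb E\,\ell(z^*+\epsilon,y)+\frac\lambda2\nu^2$. The function $\phi(m,b)+\frac\lambda2\|m\|^2$ has exactly one minimizer $(m^\star,b^\star)$.*

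*(ii) Let $\nu^\star$ be the value of $\nu$ at this minimizer, and put*
$$\mu_1=m_1^\star,\qquad\mu_2=\gamma m_1^\star+\sqrt{1-\gamma^2}\,m_2^\star,\qquad\mu_3=\sqrt{(\nu^\star)^2+(m_2^\star)^2}.$$
*Then, with $\Phi$ the standard normal distribution function,*
$$\mathcal E_{\sf train}\to\phi(m^\star,b^\star)+\frac\lambda2\|m^\star\|^2,\qquad \mathcal E_{\sf test}\to\mathbb E\,\Phi\Big(-y\,\frac{b^\star+\mu_1\langle g,s\rangle+\mu_2\theta\langle v,s\rangle}{\mu_3\|s\|}\Big).\tag{7}$$

**Remark (Notation of [2]).** As in [2, Appendix D], the norm of the query is absorbed into the inverse temperature. Under the invertible change of variables $\mu_q=m_1$, $\mu_\xi=\gamma m_1+\sqrt{1-\gamma^2}\,m_2$, we have
$$\|m\|^2=\frac{\mu_q^2+\mu_\xi^2-2\gamma\mu_q\mu_\xi}{1-\gamma^2},\qquad\langle a,m\rangle=c_q\mu_q+c_\xi\mu_\xi,$$
where $c_q=\langle g,s\rangle-\gamma cz_0/\sqrt{1-\gamma^2}$ and $c_\xi=\theta\langle v,s\rangle+cz_0/\sqrt{1-\gamma^2}$. Writing $c_z=c$ and splitting the expectation in (7) according to $y$ gives the formulas of [2].

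**Idea of the proof —** Gradient descent on (5) multiplies $W$ by only a few vectors on each side. Let the orthonormal columns of $A$ and $B$ span these right and left vectors. On these spans, $W$ acts essentially as $GA^\top+BH^\top$, where $G$ and $H$ are standard Gaussian with few columns.

The law of large numbers then has two consequences. Every unit combination of the columns of $G$ looks like a Gaussian sample, and $H/\sqrt d$ is nearly an isometry. Applying $W$ to the last iterate yields the lower bound on $\phi_d$. Applying $W^\top$ to its vector of loss derivatives yields the upper bound. Appendix C gives the details.

## Conclusion

The limiting errors of the trained attention classifier follow from Gaussian conditioning, convexity and the law of large numbers in fixed dimension. The same convex structure shows that the limiting equations are uniquely solvable. The proof uses the query only through its independence from $\mathcal D_1$ and the convergence (3), so it applies to any pretraining rule with these properties. Like the original theorem, it gives no rate of convergence.

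## A Auxiliary results

We use four textbook facts.

- **(S1) Uniform law of large numbers** [16, Lemma 2.4]. Let $\zeta_i$ be i.i.d. and let $t$ range over a compact subset of a fixed Euclidean space. Suppose $\varphi(t,\zeta)$ is measurable in $\zeta$, continuous in $t$, and $\mathbb E\sup_t|\varphi(t,\zeta_1)|<\infty$. Then $\mathbb E\varphi(t,\zeta_1)$ is continuous in $t$, and $\frac1n\sum_i\varphi(t,\zeta_i)$ converges to it uniformly in $t$.
- **(S2) Convexity lemma** [1, Theorem II.1 and Corollary II.2]. Suppose finite random convex functions on a fixed Euclidean space converge pointwise to a finite deterministic function. Then the convergence is locally uniform. If the limit has a unique minimizer, then any minimizers converge to it, and hence the minimum values converge.
- **(S3) Operator norm** [18, Theorem 4.4.5]. If $W\in\mathbb R^{n\times p}$ is standard Gaussian and $p=O(n)$, there is a constant $M$ with $\mathbb P(\|W\|^2\le Mn)\to1$.
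- **(S4) Existence of minimizers.** A continuous convex function on a nonempty closed convex subset of a Hilbert space attains its minimum if its sublevel sets are bounded.

**Proof of Lemma 1.** Condition on $\mathcal D_0$. In the chosen basis, $Z=[g,g',Z']$ is still standard Gaussian. The attention weights are the vector $s$ of (4) at $\kappa_d$, which depends only on $(v,g)$. Hence $(z_0,\zeta):=[g',Z']^\top s/\|s\|$ is standard Gaussian given $(y,v,g)$. Expanding $X^\top s=\theta\langle v,s\rangle\xi+Z^\top s$ gives $(a,c\zeta)$. Take the vectors $\zeta$ of the different samples as the rows of $W$. ∎

**Lemma 2 (A Gaussian matrix after $2k$ products).** *Let $W\in\mathbb R^{n\times p}$ be standard Gaussian and independent of a $\sigma$-field $\mathcal F$. Let $A\in\mathbb R^{p\times k}$ and $B\in\mathbb R^{n\times k}$ have orthonormal columns $A_j$ and $B_j$. Suppose that*
$$WA_1,\ W^\top B_1,\ \dots,\ WA_k,\ W^\top B_k$$
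*are observed in this order, and that each direction is determined by $\mathcal F$ and the preceding observations. On an enlarged probability space, there are standard Gaussian matrices $G\in\mathbb R^{n\times k}$ and $H\in\mathbb R^{p\times k}$, independent of $\mathcal F$, such that*
$$W=GA^\top+BH^\top+(I-BB^\top)W(I-AA^\top)-\Delta,\qquad\mathbb E\|\Delta\|\le2k^{3/2}.\tag{8}$$

**Proof.** Let $P_j$ and $Q_j$ project onto the orthogonal complements of $A_1,\dots,A_j$ and of $B_1,\dots,B_j$, with $P_0=I$ and $Q_0=I$. Then
$$Q_{j-1}WP_{j-1}=(Q_{j-1}WA_j)A_j^\top+B_j(P_jW^\top B_j)^\top+Q_jWP_j.\tag{9}$$
We claim that, given the history before round $j$, the matrix $W-Q_{j-1}WP_{j-1}$ is known, and the left side of (9) is distributed as $Q_{j-1}W'P_{j-1}$ for an independent standard Gaussian $W'$.

This holds for $j=1$. Assume it for $j$. The only new information in $WA_j$ is the first term on the right of (9). That term is an orthogonal projection of the left side onto a known subspace, so it is conditionally independent of the remainder $Q_{j-1}WP_j$. Next $B_j$ is chosen. The only new information in $W^\top B_j$ is the second term, which is likewise conditionally independent of $Q_jWP_j$. This proves the claim for $j+1$.

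It also shows that $Q_{j-1}WA_j\sim\mathcal N(0,Q_{j-1})$ and $P_jW^\top B_j\sim\mathcal N(0,P_j)$, each given everything preceding it. With fresh standard Gaussian vectors $\tilde G_j,\tilde H_j$, define the columns
$$G_j=Q_{j-1}WA_j+(I-Q_{j-1})\tilde G_j,\qquad H_j=P_jW^\top B_j+(I-P_j)\tilde H_j .$$
Each is standard Gaussian given $\mathcal F$ and its predecessors, so $G,H$ have the stated law. Summing (9) over $j$ gives (8), with
$$\Delta=\sum_{j\le k}\big[(I-Q_{j-1})\tilde G_jA_j^\top+B_j\tilde H_j^\top(I-P_j)\big].$$
The projections in this sum have rank at most $k$, so each of its $2k$ terms has expected norm at most $\sqrt k$. ∎

## B Proof of Theorem 1

Write $n=n_0$ and $w=w^{(1)}$.

**Readout and bias —** The vectors $\zeta_i=y_iZ_i^\top1_L/\sqrt L$ are independent standard Gaussians, independent of the labels. Their mean satisfies $\|\bar\zeta\|^2\to1/\alpha_0$ and $\langle\bar\zeta,\xi\rangle\to0$. With $\hat\pi\to\pi$ the fraction of positive labels,
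$$b^{(1)}=\eta_bC(2\hat\pi-1),\qquad w=\eta_wC\Big(\frac{\hat\pi\theta R}L\,\xi+\frac{\bar\zeta}{\sqrt L}\Big).$$
This gives the first three limits, and also $\langle\bar\zeta,w\rangle\to\eta_wC/(\alpha_0\sqrt L)$.

**Loss derivatives —** We have
$$\langle\bar x_i,w\rangle=\frac{\theta R}L\langle\xi,w\rangle\mathbf 1_{y_i=1}+\frac{y_i}{\sqrt L}\langle\bar\zeta,w\rangle+\frac{y_i}{\sqrt L}\langle\zeta_i-\bar\zeta,w\rangle .$$
The residuals of a Gaussian sample are independent of its mean. So, given $\bar\zeta$ and the labels, $(\langle\zeta_i-\bar\zeta,w\rangle)_i$ has the law of $\|w\|(z_i-\bar z)_i$, with independent $z_i\sim\mathcal N(0,1)$.

Thus, jointly in law, $h_i=\ell'(t_{y_i}+t_0y_iz_i,y_i)$, where the three random coefficients $t_1,t_{-1},t_0$ converge to their counterparts in (2). Apply (S1) with these coefficients as parameters. The averages of $h_i$, $h_i\mathbf 1_{y_i=1}$, $h_i^2$ and $h_i^2\mathbf 1_{y_i=1}$ tend to $E_1,\dots,E_4$, and the average of $h_i^4$ is $O_P(1)$.

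**Query weights —** Put $Y_i=\Pi X_i$ and $N=\frac1n\sum_ih_iY_i^\top Y_iw$, so that $q^{(2)}=-\eta_q\beta N/L$. Let $\mathcal G$ be generated by all the $(y_i,v_i,\zeta_i)$. It determines $w$ and the $h_i$, and it is independent of the matrices $\Pi Z_i$. Given $\mathcal G$, the $Y_i$ are therefore independent, with
$$\mathbb E[Y_i^\top Y_i\mid\mathcal G]=(L-1)I+\rho\,\mathbf 1_{y_i=1}\,\xi\xi^\top .$$

Let $P$ project onto a $\mathcal G$-measurable plane containing $\xi$ and $w$. The conditional fourth moment of $\|Y_iP\|$ is bounded uniformly in $d$. The two averages below therefore have conditional variance $O_P(1/n)$, and Chebyshev's inequality gives
$$PN=(L-1)E_1w+\rho\gamma_2E_2\,\xi+o_P(1),$$
$$S:=\frac1n\sum_ih_i^2\|Y_iw\|^2\to(L-1)\gamma_1^2E_3+\rho\gamma_2^2E_4 .$$
Given $\mathcal G$ and all the $Y_iP$, the vector $(I-P)N$ is centered Gaussian with covariance $(S/n)(I-P)$. Its squared norm is thus $S/\alpha_0+o_P(1)$. Adding the two orthogonal components proves the theorem. ∎

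## C Proof of Theorem 2

### C.1 Notation

Write $n=n_1$, $p=d-2$ and $\alpha=\alpha_1$. For fixed $(m,b)$, define
$$\psi(t)=\ell(\epsilon+ct,y),\qquad\psi_i(t)=\ell(\langle a_i,m\rangle+b+c_it,y_i).$$
These functions are nonnegative and convex, with $K$-Lipschitz derivatives. We work in two Hilbert spaces.

- On the space $L^2$ of square-integrable functions of $(\omega,z)$, let $F(r)=\mathbb E\psi(r)$. Its gradient is $\psi'(r)$.
- On $\mathbb R^n$ with $\langle r,r'\rangle_n=\frac1n\sum_ir_ir_i'$, let $F_n(r)=\frac1n\sum_i\psi_i(r_i)$. Its gradient for this inner product is $(\psi_i'(r_i))_i$.

Put $J(\nu,r)=F(r)+\frac\lambda2\nu^2$ and $J_n(\nu,r)=F_n(r)+\frac\lambda2\nu^2$. The objective in (5) is $V(x):=J_n(\|x\|,Wx)$. Unsubscripted norms of finite-dimensional vectors are Euclidean.

### C.2 A deterministic inequality

In either space, fix a vector $z$. For a pair $(\nu,r)$ with $\nu\ge0$, let $u$ be the gradient at $r$. Consider the following primal and dual conditions *at $z$, with slack $\delta\ge0$*:
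$$\|r-\nu z\|\le\frac\nu{\sqrt\alpha}+\delta,\tag{P}$$
$$\frac{\|u\|}{\sqrt\alpha}\le\langle u,z\rangle+\lambda\nu+\delta\qquad\text{and}\qquad\langle u,r\rangle\le-\lambda\nu^2+\delta.\tag{D}$$

**Lemma 3 (Weak duality).** *If $(\nu',r')$ satisfies (P) and $(\nu,r)$ satisfies (D) at the same $z$, then*
$$J(\nu',r')-J(\nu,r)\ge\frac\lambda2(\nu'-\nu)^2-\delta\,(1+\nu'+\|u\|).$$
*The same holds for $J_n$, with the inner product $\langle\cdot,\cdot\rangle_n$.*

**Proof.** By Cauchy–Schwarz, (P) and the first part of (D),
$$\langle u,r'\rangle\ge\nu'\langle u,z\rangle-\|u\|\Big(\frac{\nu'}{\sqrt\alpha}+\delta\Big)\ge-\lambda\nu\nu'-\delta(\nu'+\|u\|).$$
Insert this and the second part of (D) into $F(r')-F(r)\ge\langle u,r'\rangle-\langle u,r\rangle$, and add $\frac\lambda2(\nu'^2-\nu^2)$. ∎

### C.3 The limiting problem

In $L^2$, take $z$ to be the Gaussian coordinate. Consider the closed convex cone of [5],
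$$\mathcal K=\{(\nu,r)\in\mathbb R\times L^2:\ \|r-\nu z\|\le\nu/\sqrt\alpha\}.$$

For $\nu,\chi>0$, the equation $r+\chi\psi'(r)=\nu z$ has a unique pointwise solution $r=r(\omega,z)$. This equation is the stationarity condition defining $z^*$, so $z^*=cr$. Since $\psi'$ is monotone and Lipschitz, $z\mapsto r(\omega,z)$ is an increasing bi-Lipschitz bijection of $\mathbb R$, and
$$|r|\le\nu|z|+\chi|\psi'(0)|.\tag{10}$$
In particular, $r\in L^2$ and $\psi''(r)$ exists almost surely.

**Lemma 4.** *Theorem 2(i) holds. For each $(m,b)$, the pair $(\nu,r)$ given by the solution of (6) satisfies (P) and (D) with zero slack, and $\phi(m,b)=J(\nu,r)=\min_{\mathcal K}J$.*

**Proof.** *Optimality conditions.* By (S4), $J$ has a minimizer $(\nu,r)$ on $\mathcal K$. Let $u=\psi'(r)$. The directional derivative of $J$ is nonnegative in the feasible directions $(1,z+e)$, for $\|e\|\le1/\sqrt\alpha$, and $(-\nu,-r)$. This gives the two parts of (D) with $\delta=0$. Conversely, by Lemma 3, any point of $\mathcal K$ satisfying (D) with $\delta=0$ is a minimizer.

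*Nondegeneracy.* Suppose $\nu=0$. Then $r=0$, so $u$ is independent of $z$, and (D) forces $\ell'(\epsilon,y)=0$ almost surely. If $m=0$, then $b$ minimizes both losses, contrary to (1).

If $m\ne0$, then $\epsilon$ has full support given $y$. Indeed, adding a constant to all entries of $g$ leaves $s$ unchanged, so the continuous map $(g,z_0)\mapsto a$ is onto $\mathbb R^2$. Both losses are then constant, again contrary to (1). Hence $\nu>0$, and (D) gives $u\ne0$.

*The scalar equations.* By (P) and (D),
$$-\lambda\nu^2\ge\langle u,r\rangle\ge\nu\langle u,z\rangle-\|u\|\,\|r-\nu z\|\ge\nu\Big(\langle u,z\rangle-\frac{\|u\|}{\sqrt\alpha}\Big)\ge-\lambda\nu^2 .$$
Equality holds throughout. Thus, for some $\chi>0$,
$$r=\nu z-\chi u,\qquad\langle u,r\rangle=-\lambda\nu^2,\qquad\langle u,z\rangle+\lambda\nu=\frac\nu{\alpha\chi}.\tag{11}$$
Conversely, (11) with $\nu,\chi>0$ gives $\chi\|u\|^2=\nu\langle u,z\rangle-\langle u,r\rangle=\nu^2/(\alpha\chi)$. Hence
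$$\|r-\nu z\|=\chi\|u\|=\nu/\sqrt\alpha,\tag{12}$$
and (P) and (D) follow. So (11) characterizes the minimizers.

The first equation of (11) says that $cr=z^*$. Substituting $u=(\nu z-r)/\chi$ into the second gives the first equation of (6). Gaussian integration by parts gives
$$\langle u,z\rangle=\nu\,\mathbb E\frac{\psi''(r)}{1+\chi\psi''(r)},$$
so the third is the second equation of (6). Thus (11) is equivalent to (6).

*Uniqueness for fixed $(m,b)$.* Two minimizers have the same $\nu$, by strict convexity of $\nu^2$. By (12), their $r$-components and the midpoint of those components lie on one sphere, so they coincide. Then (12) determines $\chi$.

*The outer minimum.* Now minimize the jointly convex function
$$\mathbb E\,\ell(\langle a,m\rangle+b+cr,y)+\frac\lambda2(\|m\|^2+\nu^2)$$
over $(m,b)\in\mathbb R^3$ and $(\nu,r)\in\mathcal K$. On a sublevel set, $m$, $\nu$ and $\|r\|$ are bounded. By Jensen's inequality given $y$, the expectation is at least $\pi\ell(b+t_+,1)+(1-\pi)\ell(b+t_-,-1)$, with $t_\pm$ bounded. By (1) and convexity, one of these losses diverges as $b\to+\infty$, and one as $b\to-\infty$. So $b$ is bounded too, and (S4) gives a minimizer.

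Strict convexity and the sphere argument show that any two minimizers share $(m,\nu,r)$. Suppose their biases are $b$ and $b+t$ with $t>0$. With $T=\langle a,m\rangle+b+cr$, stationarity in the bias gives
$$\mathbb E[\ell'(T+t,y)-\ell'(T,y)]=0 .$$
The integrand is nonnegative and continuous in $T$. Also, $T$ has full support given $y$, because $z\mapsto r$ is continuous and onto. Both functions $\ell'(\cdot,y)$ are therefore periodic and monotone, hence constant. Nonnegative affine losses are constant, which contradicts (1). ∎

### C.4 Convergence of the inner problem

**Proposition 1.** *Fix $(m,b)$, and let $(\nu,r)$ be as in Lemma 4. Then $\phi_d(m,b)\to\phi(m,b)$, and the norm of the minimizer in (5) tends to $\nu$.*

**Proof.** *Step 1: gradient descent.* Take $M$ from (S3) and put $\eta=1/(\lambda+KM)$. Starting from $x_1=0$, define
$$u_j=\nabla F_n(Wx_j),\qquad x_{j+1}=x_j-\eta\nabla V(x_j),\qquad\text{where }\nabla V(x_j)=\lambda x_j+\frac1nW^\top u_j .$$
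On the event $\|W\|^2\le Mn$, the function $V\ge0$ is $\lambda$-strongly convex with $(1/\eta)$-Lipschitz gradient. Hence
$$V(x_j)-V(x_{j+1})\ge\frac\eta2\|\nabla V(x_j)\|^2\ge\eta\lambda\,(V(x_j)-\phi_d),$$
and therefore
$$\frac\eta2\|\nabla V(x_k)\|^2\le V(x_k)-\phi_d\le(1-\eta\lambda)^{k-1}V(0).\tag{13}$$
On the same event, $\|x_k\|^2\le2V(0)/\lambda$ and $\|u_k\|_n^2\le2KV(0)$. The second bound uses $\psi_i'^2\le2K\psi_i$, which holds for any nonnegative function with $K$-Lipschitz derivative. Finally, $V(0)=O_P(1)$ by the bound on $\|a\|$ after (4).

*Step 2: the law of large numbers.* Fix $k$. Apply Gram–Schmidt to $x_1,\dots,x_k$ to obtain $A$, and to $u_1,\dots,u_k$ to obtain $B$. When a vector lies in the span of the previous columns, use instead the first coordinate vector outside that span.

Let $\mathcal F$ be generated by $\mathcal D_0$ and the $\omega_i$. Given $\mathcal F$, computing $x_j$ requires only the products up to $W^\top B_{j-1}$, and computing $u_j$ only those up to $WA_j$. Lemma 2 thus provides $G,H,\Delta$, and
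$$\|\Delta\|/\sqrt n\to0,\qquad\big\|H^\top H/n-I/\alpha\big\|\to0.\tag{14}$$

For a unit vector $\sigma\in\mathbb R^k$, evaluate the limiting solution along $G\sigma$:
$$z^\sigma=G\sigma,\qquad r_i^\sigma=r(\omega_i,z_i^\sigma),\qquad u^\sigma=\nabla F_n(r^\sigma).$$
We claim that the five averages
$$F_n(r^\sigma),\quad\|r^\sigma-\nu z^\sigma\|_n^2,\quad\|u^\sigma\|_n^2,\quad\langle u^\sigma,z^\sigma\rangle_n,\quad\langle u^\sigma,r^\sigma\rangle_n\tag{15}$$
converge to their counterparts in $L^2$, uniformly in $\sigma$.

To see this, replace $\kappa_d$ in $\psi_i$ by a free parameter $\kappa'\in[0,\tau+1]\times[-1,1]$. The pairs $(\omega_i,G_{i\cdot})$ are i.i.d. Each summand is continuous in $(\kappa',\sigma)$ and, by (10), bounded by a constant times $1+\|g_i\|^2+z_{0,i}^2+\|G_{i\cdot}\|^2$. Its expectation does not depend on $\sigma$. The claim now follows from (S1) and (3).

These limits hold for every fixed $k$. By a diagonal argument, they also hold along a deterministic sequence $k=k_d\to\infty$ growing slowly enough. Fix such a sequence. Lemma 4 then gives:

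> **(a)** Uniformly in $\sigma$, the pair $(\nu,r^\sigma)$ satisfies (P) and (D) at $z^\sigma$ with slack $o_P(1)$. Also $J_n(\nu,r^\sigma)=\phi+o_P(1)$ and $\|u^\sigma\|_n=O_P(1)$.

Because of this uniformity, $\sigma$ may depend on all the data. Write $x=x_k$ and $\bar u=u_k$. By Step 1, $\|x\|$ and $\|\bar u\|_n$ are $O_P(1)$, and
$$J_n(\|x\|,Wx)=\phi_d+o_P(1),\qquad\Big\|\lambda x+\frac1nW^\top\bar u\Big\|=o_P(1).\tag{16}$$

*Step 3: two norm inequalities.* Since $x=AA^\top x$ and $\bar u=BB^\top\bar u$, identity (8) gives
$$Wx-GA^\top x=BH^\top x-\Delta x,\qquad HB^\top\bar u=W^\top\bar u-AG^\top\bar u+\Delta^\top\bar u .$$
Choose unit vectors $\sigma,\sigma'$ with $A^\top x=\|x\|\sigma$ and $G^\top\bar u=\|G^\top\bar u\|\sigma'$. Take norms in the first identity and divide by $\sqrt n$. By (14),
$$\big\|Wx-\|x\|z^\sigma\big\|_n\le\frac{\|x\|}{\sqrt\alpha}+o_P(1).$$
Take norms in the second identity and divide by $n$. Since $\|B^\top\bar u\|=\|\bar u\|$ and $\|AG^\top\bar u\|/n=\langle\bar u,z^{\sigma'}\rangle_n$, equations (14) and (16) give
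$$\frac{\|\bar u\|_n}{\sqrt\alpha}\le\lambda\|x\|+\langle\bar u,z^{\sigma'}\rangle_n+o_P(1).$$
Finally, (16) gives $\langle\bar u,Wx\rangle_n=-\lambda\|x\|^2+o_P(1)$. We have shown:

> **(b)** The pair $(\|x\|,Wx)$ satisfies (P) at $z^\sigma$ and (D) at $z^{\sigma'}$, with slack $o_P(1)$.

*Step 4: weak duality in both directions.* Apply Lemma 3 at $z^\sigma$, taking (P) from (b) and (D) from (a). Apply it again at $z^{\sigma'}$, taking (P) from (a) and (D) from (b). This yields
$$\phi_d-\phi\ge\frac\lambda2(\|x\|-\nu)^2-o_P(1),\qquad\phi-\phi_d\ge\frac\lambda2(\|x\|-\nu)^2-o_P(1).$$
Hence $\phi_d\to\phi$ and $\|x\|\to\nu$. By (16) and strong convexity, the minimizer of $V$ lies within $o_P(1)$ of $x$. ∎

### C.5 Last steps

**Training loss —** The function $\phi_d(m,b)+\frac\lambda2\|m\|^2$ is convex, being a partial minimum of a jointly convex function. By Proposition 1, it converges pointwise to $\phi(m,b)+\frac\lambda2\|m\|^2$, whose minimizer is unique by Lemma 4. Write $\hat w=(\hat m,\hat x)$. Then (S2) gives $(\hat m,\hat b)\to(m^\star,b^\star)$ and the first limit in (7).

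**Norm of the readout —** Let $x^\star$ minimize (5) at $(m^\star,b^\star)$. The empirical risk remains jointly convex after subtracting $\frac\lambda2\|x\|^2$, and it is minimized at $(\hat m,\hat b,\hat x)$. Therefore
$$\frac\lambda2\|x^\star-\hat x\|^2\le\phi_d(m^\star,b^\star)+\frac\lambda2\|m^\star\|^2-\mathcal E_{\sf train}\to0 .$$
By Proposition 1, $\|\hat x\|\to\nu^\star>0$.

**Test error —** Apply Lemma 1 to a new sample. Given the training data, its score is distributed, jointly with its label, as
$$\hat b+\langle a,\hat m\rangle+c\|\hat x\|z,$$
with $(a,c)$ evaluated at $\kappa_d$. The variables $z_0$ and $z$ enter only through $c(\hat m_2z_0+\|\hat x\|z)$. Integrating them out shows that $\mathcal E_{\sf test}$ equals the expectation in (7), with $(\kappa,m^\star,b^\star,\nu^\star)$ replaced by $(\kappa_d,\hat m,\hat b,\|\hat x\|)$.

By bounded convergence, this expectation is continuous in these parameters wherever the last one is positive. The second limit in (7) follows, which completes the proof of Theorem 2. ∎
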